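# Certified machine learning beyond shock formation: Entropy residuals control the error for 2×2 systems of conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** For systems of conservation laws with shocks, the known residual-based error bounds require an approximate solution of small total variation. We remove this requirement for genuinely nonlinear 2×2 systems. For initial data of small variation, a bounded measurable surrogate is close to the true solution if and only if its weak entropy residual is small. The main step is a stability theorem for small BV solutions among bounded entropy solutions, without the strong trace hypothesis used so far. For the shallow water equations we also admit dry states. It follows that the Godunov and Lax–Friedrichs schemes for these equations converge to the unique solution, with no assumption on the computed values. The analogous certificate is false for the full Euler system. The modulus in our upper bound is independent of the surrogate and the data, but it is not explicit.

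## I. Introduction

Physics-informed neural networks (PINNs) [1] are trained by making a residual small. Does a small residual guarantee a small error? Hillebrecht and Unger [2] showed that it does for linear evolution equations, by propagating the residual with the semigroup. They left open the extension to nonlinear equations and the question of a lower bound.

We treat both questions for hyperbolic conservation laws. Solutions develop shocks, so the pointwise residual has to be replaced by weak and entropy residuals [3], [4]. For scalar equations such residuals control the error [3], [5], [6]. For systems there are three approaches, each with a restriction.

- Relative entropy estimates [7] degenerate when shocks form.
- The $L^1$ theory admits shocks [8] and yields a universal, non-explicit error modulus [9]. It assumes that the *approximation* has small total variation, which can fail even for the Godunov scheme [10]. A convergence analysis of that scheme for general solutions with shocks is described as lacking in the survey [11].
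- Compensated compactness [12]–[15] needs no bound on the variation. It gives convergence of a subsequence to some bounded entropy solution, which is not known to be unique.

Closest to our work is the theorem of Chen, Krupa and Vasseur [16], made quantitative in [17]. It states that small BV solutions of 2×2 systems are stable among bounded entropy solutions that have strong traces along all Lipschitz curves. This trace property is not known for limits of networks or schemes. Trace results exist for the adiabatic exponent 3 [18]. Inviscid limits of the barotropic Navier–Stokes equations are treated in [19] through their viscous structure. For the larger class of solutions that obey a single entropy inequality, see [20].

We prove the following.

1. Weak–BV stability holds without a trace hypothesis (Theorem III.8).
2. The entropy residual $\zeta$ of an arbitrary surrogate satisfies $c\,\zeta\le\text{error}\le\gamma(\zeta)$, where $\gamma(0+)=0$ (Theorem III.9).
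3. The Godunov and Lax–Friedrichs schemes converge to the BV solution whenever they stay in a compact set of states (Corollary IV.1). For shallow water this proviso is not needed (Theorem V.1).

Several tools are borrowed. Discontinuous entropies come from [13], [21]. The whole-plane case of Lemma III.3 is the Liouville theorem of Ancona, Marconi and Talamini [22], and traces in time were obtained in [23]. Blow-up arguments for traces go back to [24]. Weighted relative entropies with shifts are due to [25], [26], and their combination with front tracking to [16], [17]. To our knowledge, the new ingredients are the rigidity on half-planes with an arbitrary, possibly characteristic, boundary, the construction of shifts from blow-ups alone, and the treatment of dry states.

*Notation.* For vectors $F=(F_0,F_1)$ in the $(t,x)$-plane we write $\operatorname{div}F=\partial_tF_0+\partial_xF_1$ and $F\wedge G=F_0G_1-F_1G_0$. A *potential* of a field $F$ is a Lipschitz function $P$ with $\partial_xP=F_0$ and $\partial_tP=-F_1$. For a curve $X$, the measure $\delta_X$ is $\varphi\mapsto\int\varphi(t,X(t))\,dt$. The positive constants $c,C$ may change from line to line.

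## II. Problem description

We consider
$$\partial_tu+\partial_xf(u)=0\quad\text{in }(0,T)\times\mathbb R,\qquad u(0)=u_0. \tag{1}$$
The states lie in a compact convex set $K\subset\mathbb R^2$ with an interior point $\bar u$. An *entropy pair* is a smooth map $F=(F_0,F_1)$, defined near $K$, with $\nabla F_1=\nabla F_0\,f'$.

**Assumption II.1.** On a neighbourhood of $K$, the flux $f$ is smooth with eigenvalues $\lambda_1<\lambda_2$, and both fields are genuinely nonlinear. The Riemann invariants $(w_1,w_2)$ are smooth global coordinates there, and there is an entropy pair $H=(\eta,q)$ with $\nabla^2\eta>0$. Moreover, one of the following holds:

(i) for every $u$ near $\bar u$ and every left eigenvector $l$ of $f'(u)$, the function $l\cdot f$ is convex or concave on $K$;

(ii) $K$ lies in a sufficiently small ball about $\bar u$, with radius depending on $f$ and $\eta$.

Alternative (i) holds in gas dynamics. Alternative (ii) covers every smooth, strictly hyperbolic, genuinely nonlinear 2×2 system, since Riemann invariants and convex entropies exist locally [27].

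We normalize the right eigenvectors by $\nabla^2\eta(r_i,r_j)=\delta_{ij}$ and $g_i:=\nabla\lambda_i\cdot r_i>0$. We choose $w_i$ so that it is transported with speed $\lambda_i$ and $\partial\lambda_i/\partial w_i>0$. The relative pair is
$$H(v|u)=(\eta(v|u),q(v|u))=H(v)-H(u)-\big(\nabla\eta(u)\cdot(v-u),\ \nabla\eta(u)\cdot(f(v)-f(u))\big).$$

Fix any $\varepsilon_*>0$ smaller than the eigenvalues of $\nabla^2\eta$ on $K$. The *test class* $\mathcal F$ consists of the pairs $\pm(u_i-\bar u_i,f_i(u)-f_i(\bar u))$ and of all entropy pairs with
$$F(\bar u)=0,\qquad\nabla F_0(\bar u)=0,\qquad|\nabla^2F_0-\nabla^2\eta|\le\varepsilon_*\ \text{on }K.$$
These pairs are uniformly Lipschitz and have convex densities $F_0$.

**Definition II.2.** A measurable $v:(0,T)\times\mathbb R\to K$ is an *entropy solution* with datum $v_0:\mathbb R\to K$ if
$$\iint F(v)\cdot\nabla\varphi+\int F_0(v_0)\varphi(0,\cdot)\ge0$$
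for all $F\in\mathcal F$ and all Lipschitz $\varphi\ge0$ with compact support in $[0,T)\times\mathbb R$.

This includes every solution that satisfies all convex entropy inequalities. The measure $\mu=-\operatorname{div}H(v)\ge0$ is finite on bounded sets. For any entropy pair $F$, the pairs $H\pm F/C_F$ belong to $\mathcal F$ up to affine terms when $C_F$ is large. Therefore
$$|\operatorname{div}F(v)|\le C_F\,\mu. \tag{2}$$

We use the following facts about the true solution [28], [29]. There is a semigroup $S_t$ on a domain $\mathcal D\subset\bar u+L^1$ that contains all functions of sufficiently small variation. It is Lipschitz in $L^1$ with respect to data and time, and it has finite propagation speed. For step functions and short times it is given by Lax's Riemann solutions. Its trajectories have small variation and satisfy all convex entropy inequalities. Finally, by [28, Thm. 2.9], every Lipschitz path $\psi$ in $\mathcal D$ satisfies
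$$\|\psi(t_2)-S_{t_2-t_1}\psi(t_1)\|_{L^1}\le C\int_{t_1}^{t_2}\liminf_{\tau\downarrow0}\frac{\|\psi(t+\tau)-S_\tau\psi(t)\|_{L^1}}{\tau}\,dt. \tag{3}$$

Let $\Omega$ be a bounded interval outside which $u_0=\bar u$. A *surrogate* is any Borel function $\hat u:[0,T]\times\mathbb R\to K$ that equals $\bar u$ outside $\Omega$. Its *entropy residual* is
$$\zeta(\hat u)=\sup\Big\{\int F_0(\hat u(t))\varphi(t)\,dx-\int F_0(u_0)\varphi(0)\,dx-\int_0^t\!\!\int F(\hat u)\cdot\nabla\varphi\Big\}. \tag{4}$$
The supremum runs over $t\in[0,T]$, $F\in\mathcal F$, and functions $0\le\varphi\le1$ with $|\nabla\varphi|\le1$. It does not involve the true solution.

**Problem II.3.** Bound $\sup_t\|\hat u(t)-S_tu_0\|_{L^1}$ from above and below in terms of $\zeta(\hat u)$ alone.

## III. Error estimation

Subsections A and B describe entropy solutions at small scales. Subsection C compares an entropy solution with a single wave, and Subsection D compares it with a BV solution. Subsection E solves Problem II.3.

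### A. Compactness and rigidity

A *generalized pair* is a bounded pointwise limit on $K$ of entropy pairs.

**Lemma III.1.** Let $w\in\{w_1,w_2\}$ and $w^*\in w(K)$. For every small $\delta>0$ there are generalized pairs $A,B,B'$ and $c>0$ with the following properties on $K\cap\{w\le w^*\}$:

- $A=0$ where $w\le w^*-\delta$, while $A_0\ge c$ and $B\wedge A\ge c$ elsewhere;
- $B=0$ where $w\le w^*-2\delta$, while $B_0\ge c$ elsewhere;
- $B'=0$ where $w>w^*-2\delta$, while $B'_0\ge c$ elsewhere.

*Proof.* Let $z$ be the other invariant, and let $\lambda,\lambda'$ be the speeds of $w,z$. Extend these speeds smoothly from a neighbourhood of $K$ to the $(w,z)$-plane, keeping them distinct. Entropy pairs $(\Theta,\Xi)$ are the solutions of $\Xi_w=\lambda\Theta_w$, $\Xi_z=\lambda'\Theta_z$. The compatibility condition is
$$(\lambda-\lambda')\Theta_{wz}+\lambda_z\Theta_w-\lambda'_w\Theta_z=0.$$
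For $\xi\in\mathbb R$, solve this linear equation with the Goursat data
$$\Theta(w,0)=1,\qquad\Theta(\xi,z)=\exp\int_0^z\frac{\lambda_z}{\lambda'-\lambda}(\xi,z')\,dz',$$
and normalize $\Xi(\xi,0)=\lambda(\xi,0)$. The resulting pair $F^\xi$ depends smoothly on $\xi$. The data give $\Xi=\lambda\Theta$ on $\{w=\xi\}$, and hence
$$\Xi=\lambda(\xi,z)\,\Theta+O(|w-\xi|^2). \tag{5}$$
There is $\delta'>0$ such that $\Theta\ge c$ on $K\cap\{|w-\xi|\le\delta'\}$, uniformly in $\xi$.

Because $\Xi=\lambda\Theta$ on $\{w=\xi\}$, the integral $\int\phi(\xi)\mathbf 1_{w>\xi}F^\xi\,d\xi$ is an entropy pair for every $\phi\in C_c^\infty$. Concentrating $\phi$ to the right of a point shows that $\mathbf 1_{w>\xi}F^\xi$ is a generalized pair. The same holds for $\mathbf 1_{w\le\xi}F^\xi$.

Put $\xi_j=w^*-j\delta$, $A=\mathbf 1_{w>\xi_1}F^{\xi_1}$ and $B=\mathbf 1_{w>\xi_2}F^{\xi_2}$. For $\xi_1<w\le w^*$, equation (5) gives
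$$B\wedge A=A_0B_0\big(\lambda(\xi_1,z)-\lambda(\xi_2,z)\big)+O(\delta^2)\ge c\delta.$$
Finally, let $B'$ be the finite sum $\sum_{j\ge0}M_j\mathbf 1_{w\le\xi_2-j\delta'}F^{\xi_2-j\delta'}$. We choose each $M_j>0$ so large that its term dominates the preceding ones on the strip $\xi_2-(j+1)\delta'<w\le\xi_2-j\delta'$. ∎

The next lemma is essentially the theorem of DiPerna and Serre [12], [13].

**Lemma III.2.** Let $v_k$ map an open rectangle into $K$. Suppose that for each entropy pair $F$ and all Lipschitz $\varphi$ vanishing on the boundary,
$$\Big|\iint F(v_k)\cdot\nabla\varphi\Big|\le C_F\|\varphi\|_\infty+o(1)\|\nabla\varphi\|_\infty.$$
Then $(v_k)$ is precompact in $L^1$.

*Proof.* Pass to a subsequence that generates a Young measure $\nu$. By the Arzelà–Ascoli theorem, $\operatorname{div}F(v_k)$ converges strongly in the dual of $W_0^{1,\infty}$. For uniformly bounded fields, this suffices for the div–curl lemma [30]. At almost every point we therefore have
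$$\langle\nu,F\wedge G\rangle=\langle\nu,F\rangle\wedge\langle\nu,G\rangle \tag{6}$$
for all entropy pairs, and thus for all generalized pairs.

Suppose that an invariant $w$ is not constant on $\operatorname{supp}\nu$, and let $w^*$ be its maximum there. For small $\delta$ we have $\langle\nu,B'\rangle\ne0$. Since $A\wedge B'=B\wedge B'=0$, both $\langle\nu,A\rangle$ and $\langle\nu,B\rangle$ are parallel to this vector. Then (6) gives $\langle\nu,B\wedge A\rangle=0$, a contradiction. So $\nu$ is a point mass. ∎

**Lemma III.3 (Rigidity).** Let $D$ be the plane or one of the half-planes $\{\pm(x-\sigma t)>0\}$, and let $v:D\to K$ be measurable. Suppose that for every entropy pair $F$ the field $F(v)$ has a potential $P_F$. If $D$ is a half-plane, suppose also that each $P_F$ is affine on $\partial D$. Then $v$ is constant.

*Proof.* The hypothesis passes to generalized pairs. Suppose that an invariant $w(v)$ is not constant, and let $w^*$ be its essential supremum. Apply Lemma III.1 with $\delta$ so small that $\{w(v)\le w^*-2\delta\}$ has positive measure.

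Let $Y$ be the potential of $(B+B')(v)$ with $Y(0,0)=0$. Since $\partial_xY\ge c$, the map $(t,x)\mapsto(t,y)=(t,Y(t,x))$ is bi-Lipschitz. Its image $D'$ is the plane or a half-plane bounded by a line $y=\phi t$. In the new coordinates,
$$\partial_yP_F=\frac{F_0}{B_0+B_0'},\qquad\partial_tP_F=\frac{F\wedge(B+B')}{B_0+B_0'}.$$
Hence $P_B=p(y)$, and $p'(y)$ is the indicator of $\{w(v)>w^*-2\delta\}$. So $p'$ takes each of the values $0$ and $1$ on a set of positive measure.

If $D$ is a half-plane and $\phi\ne0$, the boundary condition makes $p$ affine, which is impossible.

In the remaining cases $D'=\mathbb R\times J$ for an interval $J$. Lemma III.1 gives $\partial_tP_A\le-c|\partial_yP_A|$, so
$$P_A(t+|y-y_0|/c,\ y_0)\le P_A(t,y)\le P_A(t-|y-y_0|/c,\ y_0)\qquad(y,y_0\in J).$$
For almost every $y_0$ with $p'(y_0)=0$, the function $P_A(\cdot,y_0)$ is constant. Therefore $P_A$ is constant and $A(v)=0$. This contradicts the definition of $w^*$. ∎

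An *admissible jump* is a triple $(v_-,v_+,\sigma)\in K^2\times\mathbb R$ such that the function equal to $v_\pm$ for $\pm(x-\sigma t)>0$ satisfies $\operatorname{div}F\le0$ for all $F\in\mathcal F$. We allow $v_-=v_+$. Its dissipation is
$$d=\sigma(\eta(v_+)-\eta(v_-))-(q(v_+)-q(v_-))\ge0.$$
Small jumps lie on the two smooth Hugoniot curves [27, Ch. 8], along which
$$v_+=v_--a\,r_i(v_-)+O(a^2),\quad\sigma=\lambda_i(v_-)-\tfrac12g_i(v_-)a+O(a^2),\quad d=\tfrac1{12}g_i(v_-)a^3+O(a^4). \tag{7}$$
For $a\ge0$ we speak of an $i$-shock of strength $a$. All admissible jumps satisfy
$$d\ge c\,|v_+-v_-|^3. \tag{8}$$
For small jumps this follows from (7). The others form a compact set, on which $d\ne0$ by (2) and Lemma III.3.

### B. Blow-up along moving curves

In the next statement the curve may depend on the scale of the blow-up. This is what replaces the strong trace hypothesis.

**Proposition III.4.** Let $v$ be an entropy solution and let $\epsilon_k\downarrow0$. Let $X_k:[t_0,T]\to\mathbb R$ be equi-Lipschitz curves that converge uniformly to $X$. After passing to a subsequence, the following holds for almost every $t$. The functions
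$$v_k(\tau,y)=v(t+\epsilon_k\tau,\ X_k(t)+\epsilon_ky)$$
are precompact in $L^1_{\rm loc}(\mathbb R^2)$, and every limit point is a translate of an admissible jump.

*Proof.* The nonnegative measures $-\operatorname{div}H(v_k)$ are locally bounded because $H$ is bounded. Precompactness follows from (2) and Lemma III.2. Limit points satisfy the entropy inequalities.

Let $\mu'$ be the restriction of $\mu$ to the complement of the graph of $X$. Let $R_k(t)$ be the square with centre $(t,X_k(t))$ and side $N\epsilon_k$. By Fubini's theorem,
$$\int\epsilon_k^{-1}\mu'(R_k(t))\,dt\le N\mu'\Big(\bigcup_tR_k(t)\Big)\to0,$$
since these unions lie in shrinking neighbourhoods of the graph. Along a subsequence we thus have $\epsilon_k^{-1}\mu'(R_k(t))\to0$ for almost every $t$ and all $N$.

For each entropy pair $F$ there are functions $\phi_F^\pm\in L^\infty(t_0,T)$ with
$$\operatorname{div}\big(\mathbf 1_{\pm(x-X)>0}F(v)\big)=\mathbf 1_{\pm(x-X)>0}\operatorname{div}F(v)\pm\phi_F^\pm\,\delta_X. \tag{9}$$
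To see this, replace the indicator by a linear cutoff and take a weak-∗ limit of the one-sided averages of $F_1(v)-\dot XF_0(v)$. Fix a countable set of entropy pairs that is dense in the uniform norm. We may assume that $X$ is differentiable at $t$ and that $t$ is a Lebesgue point of all the corresponding $\phi_F^\pm$.

Let $v_k\to v_\infty$ along a further subsequence, and let $(X(t)-X_k(t))/\epsilon_k\to y_0\in[-\infty,\infty]$.

If $y_0$ is infinite, the rescaled graph leaves every compact set. Then $v_\infty$ conserves all entropies on the plane, and it is constant by Lemma III.3.

If $y_0$ is finite, the rescaled graph tends to the line $y=y_0+\dot X(t)\tau$. In the limit of (9) the first term on the right vanishes, and the boundary flux becomes the constant $\phi_F^\pm(t)$. On each side of the line, the potentials of $F(v_\infty)$ therefore exist and are affine on the boundary. By density this holds for all entropy pairs. By Lemma III.3, $v_\infty$ is constant on each side. ∎

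### C. Comparison with a single wave

We discuss waves of the first family. The second family is obtained by the reflection $x\mapsto-x$. For states $u_L,u_R$ near $\bar u$, a speed $\sigma_0$ and a number $\beta\ge0$, define functions $E,Q$ on $K$ by
$$(E,\ Q+\sigma_0E)=(1+\beta)H(\cdot|u_L)-H(\cdot|u_R).$$
Write $Z_\sigma(v|u)=q(v|u)-\sigma\eta(v|u)$, $\ell=\nabla\eta(u_R)-\nabla\eta(u_L)$ and $y=v-u_L$. Then
$$\begin{aligned}E(v)&=\beta\,\eta(v|u_L)+\ell\cdot y-\eta(u_L|u_R),\\ Q(v)&=\beta Z_{\sigma_0}(v|u_L)+\ell\cdot\big(f(v)-f(u_L)-\sigma_0y\big)-Z_{\sigma_0}(u_L|u_R).\end{aligned} \tag{10}$$

We use coordinates $y=y_1r_1+y_2r_2$ at $u_L$, with $|y|^2=y_1^2+y_2^2$. At $u_L$ we put $\lambda=\lambda_1$, $g=g_1$, $\Gamma=\lambda_2-\lambda_1$ and $l=\nabla^2\eta\,r_1$, so that $l\cdot y=y_1$. With $f(v|u_L)=f(v)-f(u_L)-f'(u_L)y$, Taylor's theorem gives, on all of $K$,
$$\begin{aligned}\eta(v|u_L)&=\tfrac12|y|^2+O(|y|^3),\\ Z_\lambda(v|u_L)&=\tfrac12\Gamma y_2^2+\tfrac13gy_1^3+O(|y_2||y|^2+|y|^4),\\ l\cdot f(v|u_L)&=\tfrac12gy_1^2+O(|y_2||y|+|y|^3).\end{aligned} \tag{11}$$

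The following is an averaged form of the contraction estimates in [25], [26].

**Lemma III.5.** There are constants $M,C$ such that the following holds for every sufficiently large $\kappa$. Let $(u_L,u_R,\sigma_0)$ be a 1-shock near $\bar u$ whose strength $s>0$ is small, depending on $\kappa$. Let $\kappa s\le\beta\le4\kappa s$. Then
$$-C\kappa\le-\tfrac MsE\le C/\kappa\quad\text{on }K. \tag{12}$$
Moreover, for every admissible jump and every $\theta\in[0,1]$,
$$\langle Q\rangle+\frac M{2s}\langle E\rangle^2+(1+\theta\beta)\,d\ge0, \tag{13}$$
where $\langle G\rangle=(1-\theta)G(v_-)+\theta G(v_+)$.

*Proof.* Fix $M\ge\max(1,4\sup g_1)$ and put $k=\beta/s$. Constants that depend on $\kappa$ carry a subscript.

*Step 1: single states.* Since $\ell=-s\,l+O(s^2)$, equations (7) and (10) give
$$E/s=e+O(s),\qquad Q/s=p+O_\kappa(s|y|+s^2),$$
where
$$e=k\,\eta(v|u_L)-y_1,\qquad p=kZ_\lambda(v|u_L)-l\cdot f(v|u_L).$$
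The bounds $-C/k\le ck|y|^2-|y|\le e\le Ck$ yield (12).

We claim that $p+\frac M2e^2\ge c|y|^2$. Let $R$ be a large constant independent of $k$. If $k|y|\ge R$, then $e\ge ck|y|^2$ and $p\ge-Ck|y|^3-C|y|^2$, which gives the claim. If $k|y|\le R$, put $n=ky_1/2-1$. Then (11) gives
$$p+\tfrac M2e^2=\tfrac12k\Gamma y_2^2+y_1^2\big(\tfrac g6+\tfrac{2g}3n+\tfrac M2n^2\big)+O\big(|y_2||y|+|y|^2/k\big).$$
The coefficient of $y_1^2$ is at least $g/9$, so the claim holds for large $\kappa$. Consequently
$$Q+\tfrac M{2s}E^2\ge cs|y|^2-C_\kappa s^3.$$

*Step 2: reduction to nearby jumps.* Let $\Delta=|v_+-v_-|$. We have
$$\langle E^2\rangle-\langle E\rangle^2\le|E(v_+)-E(v_-)|^2\le C_\kappa s^2\Delta^2. \tag{14}$$
By Step 1 and (8), the left side of (13) is at least
$$cs\langle|y|^2\rangle+c\Delta^3-C_\kappa(s^3+s\Delta^2).$$
This is nonnegative unless $|v_\pm-u_L|\le Ns$, for a suitable $N=N(\kappa)$. In that case the jump is a shock of strength $O_\kappa(s)$.

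*Step 3: 1-shocks.* Let the jump be a 1-shock of strength $a\ge0$. A constant state is included, with $a=0$ and $\sigma=\lambda_1(v_-)$. Put $y=v_--u_L$, $b=a-s$ and
$$\Phi=Z_\sigma(v_+|u_R)-Z_\sigma(v_-|u_L).$$
Since $Z_\sigma(v_-|u)-Z_\sigma(v_+|u)=d$ for every $u$,
$$-\langle Q\rangle+(\sigma-\sigma_0)\langle E\rangle=\Phi-\beta Z_\sigma(v_-|u_L)+(1+\theta\beta)d.$$
By Young's inequality, the left side of (13) is at least
$$\Psi:=-\Phi+\beta Z_\sigma(v_-|u_L)-\frac s{2M}(\sigma-\sigma_0)^2.$$

The function $\Phi$ is smooth in $(y,b,s)$ and vanishes to second order on the line $y=0$, $b=0$. With $d_0$ the dissipation of $(u_L,u_R,\sigma_0)$, it can be written as
$$\Phi=d_0-d-\ell\cdot\big(f(v_-)-f(u_L)-\sigma y\big)-(\sigma-\sigma_0)\,\eta(u_L|u_R).$$
So its Taylor expansion at the origin starts with a cubic. Put $m=y_1-b/2$. For $y_2=0$, by (7), this cubic equals
$$g\Big(\frac{s^3-a^3}{12}+\frac{s(ay_1-y_1^2)}2-\frac{s^2m}2\Big)=-\frac g2sm^2-\frac g{24}b^2(s+2a).$$
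Each cubic term that contains $y_2$ also contains $s$. By the second-order vanishing, these terms sum to $O(s|y_2|(|y|+|b|))$. For the same reason the remainder of the expansion is $O_\kappa(s^2(|y|^2+b^2))$. Furthermore,
$$\sigma-\sigma_0=gm+O(|y_2|)+O_\kappa(s(|y|+|b|)),\qquad Z_\sigma(v_-|u_L)=\tfrac12\Gamma y_2^2+O_\kappa(s|y|^2).$$
Using $M\ge4g$, we find
$$\Psi/s\ge\tfrac g4m^2+\tfrac g{24}b^2+\tfrac12\kappa\Gamma y_2^2-C|y_2|(|y|+|b|)-C_\kappa s(|y|^2+b^2)\ge c(|y|^2+b^2)$$
for $\kappa$ large and then $s$ small.

*Step 4: 2-shocks.* Step 3 with $a=0$ gives $Q+\frac M{2s}E^2\ge cs^3$ at both states $v_\pm$. Since $l\cdot(v_+-v_-)=O_\kappa(s^2)$, equation (10) gives $E(v_+)-E(v_-)=O_\kappa(s^3)$. By the first inequality in (14), the left side of (13) is at least $cs^3-C_\kappa s^5\ge0$. ∎

From now on $\kappa$ is fixed and large. For a curve $X$, set
$$\mathcal H_X=(1+\beta)\mathbf 1_{x<X}H(v|u_L)+\mathbf 1_{x>X}H(v|u_R).$$

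**Proposition III.6.** Let $v$ be an entropy solution, and let the shock and $\beta$ be as in Lemma III.5. Fix $0<c_0\le1/(2M)$. From every point $(t_0,x_0)$ there starts a Lipschitz curve $X$ with $-C\kappa\le\dot X-\sigma_0\le C/\kappa$ and
$$\operatorname{div}\mathcal H_X\le-c_0s(\dot X-\sigma_0)^2\,\delta_X\quad\text{on }(t_0,T)\times\mathbb R.$$

*Proof.* Let $\rho$ be a smooth even probability density supported in $[-1,1]$, and let $\rho_\epsilon=\epsilon^{-1}\rho(\cdot/\epsilon)$. Define $X_\epsilon$ by $X_\epsilon(t_0)=x_0$ and the Carathéodory equation
$$\dot X_\epsilon-\sigma_0=p_\epsilon:=-\frac Ms\langle E\rangle_\epsilon,\qquad\langle G\rangle_\epsilon(t)=\int\rho_\epsilon(x-X_\epsilon(t))\,G(v(t,x))\,dx. \tag{15}$$
By (12) these curves obey the speed bounds. A sequence of them converges uniformly to a curve $X$, and we choose it as in Proposition III.4.

Put $\omega_\epsilon=\int_{x-X_\epsilon(t)}^\infty\rho_\epsilon$. The product rule gives
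$$\operatorname{div}\big[(1+\beta)\omega_\epsilon H(v|u_L)+(1-\omega_\epsilon)H(v|u_R)\big]=\rho_\epsilon(x-X_\epsilon)\big(p_\epsilon E(v)-Q(v)\big)-(1+\beta\omega_\epsilon)\mu. \tag{16}$$
Let $\chi$ be continuous with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. Let $\mu_\epsilon$ be the time marginal of $(1+\beta\omega_\epsilon)\chi((x-X_\epsilon)/\epsilon)\mu$. Define
$$j_\epsilon=-\langle Q\rangle_\epsilon+p_\epsilon\langle E\rangle_\epsilon+c_0sp_\epsilon^2\le-\langle Q\rangle_\epsilon-\tfrac M{2s}\langle E\rangle_\epsilon^2,\qquad m_\epsilon=j_\epsilon\,dt-\mu_\epsilon.$$
The measures $m_\epsilon$ have bounded total variation. Test (16) with $0\le\varphi\in C_c^\infty$ and use weak lower semicontinuity for the quadratic term. This gives
$$\big\langle\operatorname{div}\mathcal H_X+c_0s(\dot X-\sigma_0)^2\delta_X,\ \varphi\big\rangle\le\limsup_{\epsilon\to0}\int\varphi(t,X(t))\,(\rho_\epsilon*m_\epsilon)(t)\,dt. \tag{17}$$
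The functions $\rho_\epsilon*m_\epsilon$ are uniformly bounded above. By Fatou's lemma, it suffices to show that $\limsup(\rho_\epsilon*m_\epsilon)(t)\le0$ for almost every $t$.

Fix $t$ as in Proposition III.4 and a subsequence that realizes the upper limit. We may assume that the rescaled solutions converge to an admissible jump and that the rescaled curves converge locally uniformly. The rescaled measures $\mu$ then converge weakly to the dissipation measure of the jump.

Let $\xi(\tau)$ be the position of the jump relative to the limit curve, and let $\theta(\tau)=\int_{\xi(\tau)}^\infty\rho$. The upper limit is at most
$$-\int\rho(\tau)\Big[\langle Q\rangle+\frac M{2s}\langle E\rangle^2+(1+\theta\beta)\chi(\xi)\,d\Big]d\tau.$$
If $|\xi|\le1$, the bracket is nonnegative by (13). Otherwise $\theta\in\{0,1\}$, and we apply (13) to a constant state. ∎

**Lemma III.7.** Let $u_L,u_R$ near $\bar u$ be joined by a 1-rarefaction of small strength $s$, and let $X$ be a line with speed $\sigma_0=\lambda_1(u_R)$. Take $\beta=0$ under Assumption II.1(i), and $\kappa s\le\beta\le4\kappa s$ under (ii). Then $\operatorname{div}\mathcal H_X\le Cs^2\delta_X$.

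*Proof.* By (16) with $X_\epsilon=X$ and $p_\epsilon=0$, it suffices to show that $Q\ge-Cs^2$ on $K$. Here $\ell=s\,l+O(s^2)$, so
$$Q=\beta Z_\lambda(v|u_L)+s\,l\cdot f(v|u_L)+O(s^2).$$
Under (i), $l\cdot f$ is convex because $g>0$, and so $l\cdot f(v|u_L)\ge0$. Under (ii), equation (11) shows that the first two terms have a nonnegative sum when $\kappa$ is large and $|y|\le c/\kappa$. For small $K$, the constant in (8) comes from (7) alone. Thus $\kappa$ can be chosen before the radius in (ii). ∎

### D. Stability of BV solutions

**Theorem III.8.** Under Assumption II.1 there are $\delta_0,C>0$ with the following property. Let $u_0\in\bar u+L^1$ satisfy $\mathrm{TV}(u_0)\le\delta_0$, and let $v$ be any entropy solution with datum $v_0$. Then, for almost every $t$ and every bounded interval $I$,
$$\|v(t)-S_tu_0\|_{L^1(I)}\le C\sqrt{|I|+t}\ \|v_0-u_0\|_{L^2(\mathbb R)}.$$
In particular, $S_tu_0$ is the only entropy solution with datum $u_0$.

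*Proof.* We may assume $v_0-u_0\in L^2$. The entropy inequality then gives $v(t)-\bar u\in L^2$. Fix $\nu>0$. Following [16], [17], we construct a step function $\psi(t,\cdot)$ by front tracking with shifted shocks.

*Construction.* Approximate $u_0$ in $L^1$, to within $\nu$, by a step function of variation at most $\delta_0$. Resolve each jump into its two Lax waves, and cut the rarefactions into fronts of strength at most $\nu$. Rarefaction fronts move along the lines of Lemma III.7, and shocks move along the curves of Proposition III.6.

At the first time at which fronts meet, choose one adjacent pair that has met and replace it by the outgoing Lax waves. An outgoing rarefaction is kept as one front if a rarefaction of its family came in. Otherwise it is cut as before.

At time zero and after the $n$th interaction, move fronts slightly to the right so that all positions become distinct and no gap decreases. The displacements in the $n$th step can be chosen with sum at most $2^{-n}\nu$. Then restart all curves from the new positions.

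For large $\kappa$ and small $\delta_0$, every 1-front is slower than every 2-front. Adjacent rarefaction fronts of one family diverge. So only approaching waves interact.

Let $\varsigma_\alpha$ be the signed strengths, negative for shocks, and let $\mathcal I$ be Glimm's interaction potential. The usual estimates [28, Ch. 7] depend only on the order of the interactions. They give the following.

- An interaction of $\varsigma,\varsigma'$ changes the sum of the signed strengths in each family by $O(|\varsigma\varsigma'|)$, and it lowers $\mathcal I$ by at least $\frac12|\varsigma\varsigma'|$.
- The total strength is at most $C\delta_0$.
- Each rarefaction front has strength at most $C\nu$.

*The number of interactions is finite* (compare [31]). A cut occurs only if $|\varsigma\varsigma'|\ge c\nu$, hence finitely often. Suppose that there are infinitely many interactions, accumulating at $t^*\le T$. Eventually the number of fronts is constant, and each interaction produces one 1-front and one 2-front.

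Take a maximal block $x_i<\dots<x_j$, with $i<j$, in which each adjacent pair interacts infinitely often. Speeds are bounded and displacements are summable, so all these positions have the same limit at $t^*$. But eventually $x_i$ is a 1-front and $x_j$ is a 2-front. Then $x_j-x_i$ increases, a contradiction.

*Weights.* Let $b_\alpha=\max(-\varsigma_\alpha,0)$ under (i), and $b_\alpha=|\varsigma_\alpha|$ under (ii). Define
$$W(t,x)=\exp\Big(2\kappa\Big[\sum_{\text{1-fronts},\ x_\alpha>x}b_\alpha+\sum_{\text{2-fronts},\ x_\alpha<x}b_\alpha+C_1\mathcal I(t)\Big]\Big).$$
The map $\varsigma\mapsto b$ is subadditive and Lipschitz. For large $C_1$, therefore, $W$ does not increase at the $n$th restart outside a set of measure $2^{-n}\nu$. For small $\delta_0$ we have $1\le W\le2$, and the ratio of $W$ across each front is as required in Subsection C.

*Entropy estimate.* Let $\mathcal E(t)=\int W\eta(v|\psi)\,dx$, and let $\sigma_\alpha$ be the Rankine–Hugoniot speed of the shock $\alpha$. Between restarts, Proposition III.6, Lemma III.7 and a partition of unity give
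$$\mathcal E'\le-c_0\sum_{\rm shocks}|\varsigma_\alpha|(\dot x_\alpha-\sigma_\alpha)^2+C\nu$$
in the sense of distributions.

For fixed step functions $W,\psi$, the entropy inequality shows that $\int W\eta(v(t)|\psi)\,dx$ has no upward jumps in time, including at $t=0$. So $\mathcal E$ increases by at most $C2^{-n}\nu$ at the $n$th restart. For almost every $t$ we obtain
$$\|v(t)-\psi(t)\|_{L^2}^2+\int_0^t\sum_{\rm shocks}|\varsigma_\alpha|(\dot x_\alpha-\sigma_\alpha)^2\le C\|v_0-u_0\|_{L^2}^2+C(1+T)\nu. \tag{18}$$

*Conclusion.* Apply (3) between restarts and add the displacements. This gives
$$\|\psi(t)-S_tu_0\|_{L^1}\le C\int_0^t\sum_{\rm shocks}|\varsigma_\alpha||\dot x_\alpha-\sigma_\alpha|+C(1+T)\nu.$$
Use the Cauchy–Schwarz inequality and (18), and let $\nu\to0$. ∎

### E. The certificate

**Theorem III.9.** Let Assumption II.1 hold, and fix $\Omega$ and $T$. There are $c>0$ and a nondecreasing function $\gamma$ with $\gamma(0+)=0$ such that
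$$c\,\zeta(\hat u)\le\sup_{0\le t\le T}\|\hat u(t)-S_tu_0\|_{L^1(\mathbb R)}\le\gamma(\zeta(\hat u))$$
for every $u_0$ that equals $\bar u$ outside $\Omega$ and has $\mathrm{TV}(u_0)\le\delta_0$, and for every surrogate $\hat u$.

*Proof.* For the true solution, the expression in (4) is nonpositive. The pairs in $\mathcal F$ are uniformly Lipschitz, which gives the lower bound.

Let $\gamma(\zeta)$ be the supremum of the error over all data and surrogates with residual at most $\zeta$. Consider $(u_{0,k},\hat u_k)$ with residuals $\zeta_k\to0$, and times $t_k$. By Helly's theorem we may assume that $u_{0,k}\to u_0$ in $L^1$ and $t_k\to t$. It suffices to prove that $\hat u_k(t_k)\to S_tu_0$ in $L^1$.

Let $\varphi$ be supported in a compact rectangle in $(0,T)\times\mathbb R$, and let $\chi$ be a cutoff equal to one there. Inserting multiples of $\|\varphi\|_\infty\chi\pm\varphi$ in (4) verifies the hypothesis of Lemma III.2 for $F\in\mathcal F$. By linearity it holds for all entropy pairs. Every limit point of $(\hat u_k)$ is an entropy solution with datum $u_0$. By Theorem III.8, $\hat u_k$ converges to $S_{(\cdot)}u_0$ in $L^1$ of space-time.

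Now use the test function $\varphi(x)\,(1-(t_k-t')/\tau)_+$ on $0\le t'\le t_k$, where $\varphi\ge0$ is Lipschitz. Letting $k\to\infty$ and then $\tau\to0$ gives
$$\limsup_k\int F_0(\hat u_k(t_k))\varphi\,dx\le\int F_0(S_tu_0)\varphi\,dx\qquad(F\in\mathcal F).$$
The affine pairs show that $\hat u_k(t_k)$ converges weakly to $S_tu_0$. The uniformly convex entropy makes the convergence strong. ∎

## IV. Methodology: PINNs and finite volume schemes

### A. Networks

A network $N(t,x)$ becomes a surrogate through $\hat u=\Pi_K(\bar u+\chi_\Omega N)$. Here $\Pi_K$ is the projection onto $K$, and $\chi_\Omega$ is a continuous mask that is positive exactly in the interior of $\Omega$. We take $\Omega$ so large that $S_tu_0-\bar u$ is supported in its interior for $t\le T$.

The true solution can be approximated in $C([0,T];L^1)$ by continuous functions. So for any universal class of networks, the lower bound in Theorem III.9 shows that the infimum of the loss (4) is zero. The upper bound shows that every minimizing sequence converges to the true solution. No bound on the weights, the derivatives or the variation is required.

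### B. Godunov and Lax–Friedrichs schemes

Both schemes alternate exact Riemann solutions with cell averaging. Godunov's scheme averages over fixed cells, and the Lax–Friedrichs scheme over staggered cells. We fix $\Delta t/\Delta x$ so small that neighbouring Riemann solutions do not interact. Let $u^{\Delta x}$ be the resulting function of $(t,x)$.

**Corollary IV.1.** Let $u_0$ be as in Theorem III.9. Suppose that the Riemann solutions used by the scheme are entropy solutions with values in $K$. Then
$$\sup_{t\le T}\|u^{\Delta x}(t)-S_tu_0\|_{L^1}\le\gamma\big(C\sqrt{\Delta x}\big)\longrightarrow0.$$

*Proof.* After enlarging $\Omega$, each $u^{\Delta x}$ is a surrogate. Let $e_n$ be the change caused by the $n$th averaging. The uniform convexity of $\eta$ gives $\sum_n\|e_n\|_{L^2}^2\le C$.

The exact evolution contributes nothing positive to (4). By Jensen's inequality, the $n$th averaging contributes at most $C\Delta x\|e_n\|_{L^1}$, since $\varphi$ varies by at most $C\Delta x$ on a cell. There are $O(1/\Delta x)$ steps, so the Cauchy–Schwarz inequality gives $\zeta\le C\sqrt{\Delta x}$. ∎

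## V. Examples

### A. Isentropic gas dynamics

Let $f(\varrho,m)=(m,\ m^2/\varrho+\varrho^\alpha)$ with $\alpha>1$, and let $K$ be any compact convex subset of $\{\varrho>0\}$. The first component of $f$ is linear and the second is convex. Thus Assumption II.1(i) holds, with $\eta$ the energy.

Lax shocks in $K$ satisfy (8). For any entropy pair $F$, the dissipation of a shock equals
$$\int_0^1\nabla^2F_0(v_\tau)\big(v_+-v_-,\ f(v_\tau)-f(v_-)-\sigma(v_\tau-v_-)\big)\,d\tau,\qquad v_\tau=v_-+\tau(v_+-v_-).$$
This is $O(\|\nabla^2F_0\|_\infty|v_+-v_-|^3)$. Hence Lax's Riemann solutions in $K$ are entropy solutions when $\varepsilon_*$ is small. Corollary IV.1 therefore applies whenever the approximations stay in a fixed such set $K$.

### B. Shallow water equations with dry states

*Setup.* Let $f(h,m)=(m,\ m^2/h+h^2/2)$, $V=m/h$, $z=V-2\sqrt h$ and $w=V+2\sqrt h$. The set
$$K=\{(0,0)\}\cup\{h>0:\ z\ge z_*,\ w\le w_*\}$$
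is compact and convex. Let $\bar u$ be an interior point. Strict hyperbolicity fails at the dry state $0$, where we regard $[z,w]$ as empty. Define
$$G^\xi=\big((w-\xi)(\xi-z)\big)_+^{1/2}\Big(1,\frac{\xi+V}2\Big),\qquad F_\phi=\int\phi(\xi)G^\xi\,d\xi.$$
In this subsection, $\mathcal F$ consists of the pairs $F_\phi-F_\phi(\bar u)$ with $\phi$ convex and $\|\phi\|_{C^2([z_*,w_*])}\le1$. This gives the usual class of bounded entropy solutions. We use three known facts.

- The $F_\phi$ are entropy pairs, Lipschitz on $K$, with convex density if $\phi$ is convex. The choices $\phi=1,\xi,\xi^2$ give multiples of mass, momentum and the energy $\eta=m^2/(2h)+h^2/2$ [32].
- A probability measure on $K$ that satisfies (6) for all $F_\phi$ is a point mass [14].
- Riemann problems with data in $K$ have entropy solutions with values in $K$ [15], [27].

**Theorem V.1.** Theorems III.8 and III.9 hold in this setting. In particular, let $u_0$ be a compactly supported perturbation of $\bar u$ with small total variation. Then the Godunov and Lax–Friedrichs approximations converge to $S_tu_0$ in $L^1$, uniformly on $[0,T]$.

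*Complementary entropies.* We call $v$ *conservative* if $\operatorname{div}F_\phi(v)=0$ for all $\phi$. Put
$$N^\xi=\mathbf 1_{\xi\notin[z,w]}\frac{|\xi-V|}{\sqrt{(\xi-V)^2-4h}}\Big(1,\ \xi-\frac{2h}{\xi-V}\Big),\qquad R^J=\int_JN^\xi\,d\xi,$$
with $N^\xi=(1,\xi)$ at the dry state.

For $\operatorname{Im}\xi>0$ let $\mathbf G(\xi)=\sqrt{(\xi-V)^2-4h}\,(1,\frac{\xi+V}2)$, with the root asymptotic to $\xi$. The Stieltjes transform of the semicircle gives
$$\frac1\pi\int\frac{G^{\xi'}}{\xi-\xi'}\,d\xi'=\Big(\xi-V,\ \frac{\xi^2-V^2}2-h\Big)-\mathbf G(\xi).$$
On the real axis, $R^{[a,b]}=\operatorname{Re}(\mathbf G(b)-\mathbf G(a))$. So, up to a constant vector, $R^{[a,b]}$ is a uniform limit of pairs $F_\phi$. The same is true of $G^\xi$.

If $\xi<\xi'$ both lie outside $[z,w]$, the explicit formula gives
$$N_0^\xi\ge1,\qquad N^\xi\wedge N^{\xi'}\ge\tfrac12(\xi'-\xi)N_0^\xi N_0^{\xi'}. \tag{19}$$

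**Lemma V.2.** Let $v$ be conservative on a domain $D$ as in Lemma III.3, with potentials that are affine on $\partial D$.

(a) If some open interval $J$ is contained in $[z,w]$ almost everywhere, then $v$ is constant.

(b) If $D$ is a half-plane and some $F_\phi$ has nonzero flux through $\partial D$, then $v$ is a constant with $h>0$.

*Proof.* (a) The states lie in the rectangle $[z_*,\inf J]\times[\sup J,w_*]$, where the system is strictly hyperbolic and genuinely nonlinear. For $\xi_0\in J$ and $\xi>\xi_0$, the density of $R^{[\xi_0,\xi]}$ there is $((\xi-w)_+(\xi-z))^{1/2}$.

A smooth entropy pair on the rectangle that vanishes for small $w$ is a superposition of the $G^\xi$. Indeed, one solves Abel's equation on one line $z=\text{const}$ and uses uniqueness for the Goursat problem. In the same way, a pair that vanishes for large $w$ is a superposition of the $R^{[\xi_0,\xi]}$.

The pairs $A,B,B'$ of Lemma III.1 are limits of pairs of these two kinds. So the proof of Lemma III.3 shows that $w$ is constant. The argument for $z$ is symmetric.

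(b) After a Galilean transformation and a reflection, $D=\{x>0\}$. The boundary flux $a(\xi)$ of $G^\xi$ is continuous in $\xi$, and it is nonzero on some interval $J$. Differentiating the conservation law for $R^{[\xi_0,\xi]}$ in $\xi$ shows the following for almost every $\xi\in J$. The field $N^\xi(v)$ is locally integrable on $\bar D$ and divergence-free, and it has a constant boundary flux $a'$.

Let $P$ be the potential of $G^\xi(v)$ with $P(t,0)=-at$, where $a=a(\xi)$. Since $|\partial_tP|\le C\partial_xP$, we have $P(t,x)\ge-at+|a|x/C$. The fields $G^\xi(v)$ and $N^\xi(v)$ are never both nonzero, so $N^\xi(v)\cdot\nabla P=0$.

For $\vartheta\in C_c^1(\mathbb R)$ it follows that $\frac d{dt}\int\vartheta(P)N_0^\xi\,dx=a'\vartheta(-at)$. The integral vanishes when $-at$ is large. Hence, for almost every $t$ and all $\vartheta$,
$$\int_0^\infty\vartheta(P(t,x))\,N_0^\xi(v(t,x))\,dx=\frac{a'}a\int_{-at}^\infty\vartheta(p)\,dp.$$
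The left side defines a measure carried by the image of $\{\partial_xP(t,\cdot)=0\}$, which is a null set. The right side defines an absolutely continuous measure. Both therefore vanish. So $N^\xi(v)=0$ for almost every $\xi\in J$, and (a) applies. ∎

The next proof uses a potential as a test function, as in [33].

**Lemma V.3.** For each state $\bar v\in K$ with $\bar h>0$ there are an open interval $J$ and $\delta>0$ with the following property. If $v$ is conservative on the unit disc and $\|v-\bar v\|_{L^1}\le\delta$, then $J\subset[z,w]$ almost everywhere on the disc of radius $\frac12$.

*Proof.* Take consecutive intervals $J_-,J,J_+$ of equal length inside $(\bar z,\bar w)$. The pair $U=R^{J_+}-R^{J_-}$ is continuous and vanishes at $\bar v$. If $\xi\in J$ lies outside $[z,w]$, then so does one of the intervals $J_\pm$. Thus (19) gives $R^J\wedge U\ge cR_0^J$.

A potential $P$ of $U(v)$ therefore satisfies $R^J\cdot\nabla P\le-cR_0^J$. Fix a small $c'>0$. The gradient of $P$ is bounded, and it is small in $L^1$. So for small $\delta$ we can normalize $P$ to have $|P|\le c'/8$.

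The function $\varphi=(c'(\frac12-t^2-x^2)+P)_+$ has compact support in the unit disc and is positive on the smaller disc. Since $|R_1^J|\le CR_0^J$,
$$0=\iint R^J(v)\cdot\nabla\varphi\le(Cc'-c)\iint_{\{\varphi>0\}}R_0^J(v).$$
Hence $R^J(v)=0$ on the smaller disc. ∎

*Proof of Theorem V.1.* Lemma III.2 holds by the second fact above. The flux and the energy are Lipschitz on $K$, the energy is uniformly convex, and condition (i) holds. A jump between wet states has
$$d=\tfrac14|h_+-h_-|^3\sqrt{\frac{h_-+h_+}{2h_-h_+}},$$
which implies (8). So Lemma III.5 holds for such jumps, with the same proof. Only Proposition III.6 needs a further argument.

*The blow-up limits.* Every limit in Proposition III.4 is either a jump between wet states or conservative on the whole plane. To see this, consider the case of finite $y_0$. If both sides have a nonzero boundary flux, Lemma V.2(b) applies to both. Suppose instead that all boundary fluxes vanish on one side. Then the mass and momentum fluxes vanish on the other side too, which no wet constant allows. By Lemma V.2(b), all fluxes vanish there as well, and the limit is conservative.

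*Long-time averages.* Choose $c_0$ so small that $c_0p_\epsilon^2\le1$, which is possible by (12). We claim that for each $\delta>0$ there is $L$ such that
$$\int\rho_L(t)\,j_1(t)\,dt\le\delta \tag{20}$$
for every conservative $v$ on the plane and every solution of (15) with $\epsilon=1$. Given (20), replace $\rho_\epsilon*m_\epsilon$ by $\rho_{L\epsilon}*m_\epsilon$ in (17). Its upper limit is at most $\delta$ almost everywhere, and Proposition III.6 follows.

Suppose that (20) fails along $L_k\to\infty$. Rescaling gives conservative solutions $v_k$ and curves $X_k$ that solve (15) with $\epsilon_k=1/L_k$ and $X_k(0)=0$. Along a subsequence, $v_k\to v$ in $L^1_{\rm loc}$, $X_k\to X$ locally uniformly, and $j_{\epsilon_k}\rightharpoonup j$ weakly-∗, with $\int\rho j\ge\delta$. We show that $j\le0$.

Blow up $v$ along the fixed curve $X$. By Lemma V.2(b) and (8), at almost every $t$ one of two cases occurs.

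In the first case, some blow-up of $v$ at $(t,X(t))$ is a wet constant. Then Lemma V.3 applies to $v_k$ on a fixed disc about this point, for all large $k$. By Lemma V.2(a), every blow-up limit of $v_k$ at $(t,X_k(t))$ on the scale $\epsilon_k$ is constant. Now (13) gives $\limsup(\rho_{\epsilon_k}*j_{\epsilon_k})(t)\le0$. By Fatou's lemma, $j\le0$ at almost all such times.

In the second case, the fluxes of all $F_\phi(v)$ through $X$ vanish at $t$. Let $P_k$ be the potential of $(E,Q+\sigma_0E)(v_k)$, normalized so that $P_k\to P$ locally uniformly. Then
$$-\langle Q\rangle_{\epsilon_k}+p_{\epsilon_k}\langle E\rangle_{\epsilon_k}=\frac d{dt}\int\rho_{\epsilon_k}(x-X_k)P_k\,dx\ \rightharpoonup\ \frac d{dt}P(t,X(t)).$$
The pair $(E,Q+\sigma_0E)$ is the sum of some $F_\phi$ and its value at the dry state. So at the times in question the limit equals $-Q(0)+(\dot X-\sigma_0)E(0)$.

We have $\eta(0|u_L)=h_L^2/2$ and $Z_\lambda(0|u_L)=h_L^{5/2}/2$. For large $\kappa$, equation (10) then gives $Q(0)\ge c\kappa s$ and $0\le E(0)\le C\kappa s$. Since $\dot X-\sigma_0\le C/\kappa$, we conclude that
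$$j\le-c\kappa s+Cs+s\le0.$$
This proves (20).

The proofs of Theorems III.8 and III.9 and of Corollary IV.1 now apply unchanged. The schemes stay in $K$ because $K$ is convex and invariant for Riemann problems. ∎

### C. Failure for the full Euler equations

Consider an ideal gas in Lagrangian coordinates. Its conserved variables are the specific volume $\tau$, the velocity $V$ and the energy $\mathsf E=p\tau/(\alpha-1)+V^2/2$. The flux is $(-V,p,pV)$.

Take an arbitrarily weak shock $x=\sigma t$ with $\sigma>0$. Its specific entropies satisfy $\mathsf S_L>\mathsf S_R$. In the wedge $0<x<\sigma t$, replace $\tau_L$ by $\tau_L+\delta\sin(kx)$ and keep $p$ and $V$.

The flux does not change. The conserved variables change by a constant vector times $\delta\sin(kx)\mathbf 1_{0<x<\sigma t}$. The weak residual is therefore a multiple of
$$\int_0^{\sigma t}\sin(kx)\,\varphi(x/\sigma,x)\,dx=O(1/k).$$
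For small $\delta$, the specific entropy of every particle is still nondecreasing. So the inequality $\partial_t\phi(\mathsf S)\ge0$ holds exactly for every nondecreasing $\phi$. The $L^1$ error, however, has a positive limit as $k\to\infty$. Thus Theorem III.9 does not extend to this 3×3 system, even if all physical entropies are tested.

## VI. Discussion

For genuinely nonlinear 2×2 systems and data of small variation, the entropy residual and the error tend to zero together, through any number of shocks and interactions. No regularity of the surrogate enters. The example in Section V-C shows that for the full Euler system some further control of the surrogate, such as the variation bound of [8], [9], is necessary.

The result falls short of the linear theory of [2] in one respect. The function $\gamma$ is obtained by compactness, so Theorem III.9 gives neither a convergence rate nor a numerical value for the upper bound. Only the dependence on the initial data in Theorem III.8 is quantitative. An explicit $\gamma$ would require quantitative versions of Lemma III.3 and Proposition III.4.

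Two further questions remain open. The first concerns data of large variation. The second concerns the vacuum for other adiabatic exponents, since our treatment of dry states uses the explicit entropies $N^\xi$ of the shallow water system.

## References

[1] M. Raissi, P. Perdikaris, G. E. Karniadakis, Physics-informed neural networks, *J. Comput. Phys.* 378 (2019).

[2] B. Hillebrecht, B. Unger, Certified machine learning: Rigorous a posteriori error bounds for PDE defined PINNs, arXiv preprint (2022).

[3] T. De Ryck, S. Mishra, R. Molinaro, wPINNs: Weak physics informed neural networks for approximating entropy solutions of hyperbolic conservation laws, arXiv:2207.08483.

[4] A. Chaumet, J. Giesselmann, Improving weak PINNs for hyperbolic conservation laws, arXiv:2211.12393.

[5] N. N. Kuznetsov, Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation, *USSR Comput. Math. Math. Phys.* 16 (1976).

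[6] J. Cao, B. Li, H. Li, A neural network method for scalar conservation laws with convergence rates for shock waves, arXiv:2604.27458.

[7] J. Giesselmann, C. Makridakis, T. Pryer, A posteriori analysis of discontinuous Galerkin schemes for systems of hyperbolic conservation laws, *SIAM J. Numer. Anal.* 53 (2015).

[8] A. Bressan, M. T. Chiri, W. Shen, A posteriori error estimates for numerical solutions to hyperbolic conservation laws, *Arch. Ration. Mech. Anal.* 241 (2021).

[9] A. Bressan, C. De Lellis, A remark on the uniqueness of solutions to hyperbolic conservation laws, *Arch. Ration. Mech. Anal.* 247 (2023).

[10] P. Baiti, A. Bressan, H. K. Jenssen, An instability of the Godunov scheme, *Comm. Pure Appl. Math.* 59 (2006).

[11] A. Bressan, One dimensional hyperbolic conservation laws: past and future, arXiv:2310.16707.

[12] R. J. DiPerna, Convergence of approximate solutions to conservation laws, *Arch. Ration. Mech. Anal.* 82 (1983).

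[13] D. Serre, La compacité par compensation pour les systèmes hyperboliques non linéaires de deux équations à une dimension d'espace, *J. Math. Pures Appl.* 65 (1986).

[14] P.-L. Lions, B. Perthame, P. E. Souganidis, Existence and stability of entropy solutions for the hyperbolic systems of isentropic gas dynamics in Eulerian and Lagrangian coordinates, *Comm. Pure Appl. Math.* 49 (1996).

[15] X. Ding, G.-Q. Chen, P. Luo, Convergence of the fractional step Lax–Friedrichs scheme and Godunov scheme for the isentropic system of gas dynamics, *Comm. Math. Phys.* 121 (1989).

[16] G. Chen, S. G. Krupa, A. F. Vasseur, Uniqueness and weak-BV stability for 2×2 conservation laws, *Arch. Ration. Mech. Anal.* 246 (2022).

[17] G. Chen, C. Faile, S. G. Krupa, preprint on quantitative weak-BV (Hölder) stability for conservation laws (2025).

[18] W. Golding, Unconditional regularity and trace results for the isentropic Euler equations with γ = 3, *SIAM J. Math. Anal.* 55 (2023).

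[19] G. Chen, M.-J. Kang, A. F. Vasseur, From Navier–Stokes to BV solutions of the barotropic Euler equations, preprint (2024).

[20] S. G. Krupa, The computational ansatz for convex integration of hyperbolic systems and a resolution of the Strong Trace Conjecture, arXiv:2609.09353.

[21] B. Perthame, A. E. Tzavaras, Kinetic formulation for systems of two conservation laws and elastodynamics, *Arch. Ration. Mech. Anal.* 155 (2000).

[22] F. Ancona, E. Marconi, L. Talamini, Liouville type theorem and kinetic formulation for 2×2 systems of conservation laws, preprint (2024).

[23] L. Talamini, Strong time regularity and decay of $L^\infty$ solutions to 2×2 systems of conservation laws, preprint (2025).

[24] A. Vasseur, Strong traces for solutions of multidimensional scalar conservation laws, *Arch. Ration. Mech. Anal.* 160 (2001).

[25] M.-J. Kang, A. F. Vasseur, Criteria on contractions for entropic discontinuities of systems of conservation laws, *Arch. Ration. Mech. Anal.* 222 (2016).

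[26] W. Golding, S. G. Krupa, A. F. Vasseur, Sharp a-contraction estimates for small extremal shocks, *J. Hyperbolic Differ. Equ.* 20 (2023).

[27] C. M. Dafermos, *Hyperbolic Conservation Laws in Continuum Physics*, 4th ed., Springer, 2016.

[28] A. Bressan, *Hyperbolic Systems of Conservation Laws: The One-Dimensional Cauchy Problem*, Oxford University Press, 2000.

[29] S. Bianchini, A. Bressan, Vanishing viscosity solutions of nonlinear hyperbolic systems, *Ann. of Math.* 161 (2005).

[30] S. Conti, G. Dolzmann, S. Müller, The div–curl lemma for sequences whose divergence and curl are compact in $W^{-1,1}$, *C. R. Math.* 349 (2011).

[31] D. Amadori, G. Guerra, Global BV solutions and relaxation limit for a system of conservation laws, *Proc. Roy. Soc. Edinburgh A* 131 (2001).

[32] P.-L. Lions, B. Perthame, E. Tadmor, Kinetic formulation of the isentropic gas dynamics and p-systems, *Comm. Math. Phys.* 163 (1994).

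[33] C. De Lellis, F. Otto, M. Westdickenberg, Minimal entropy conditions for Burgers equation, *Quart. Appl. Math.* 62 (2004).
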